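\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\SetNlSty{textbf}{}{.}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{Deterministic Routing in Two Rounds and Sorting in Six\\
on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the congested clique, each of $n$ nodes may send $\BO(\log n)$ bits to each
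other node per round. We determine the exact round complexity of routing when
every node sends and receives up to $n$ messages of $\BO(\log n)$ bits and only
the sources know the destinations. Two rounds suffice deterministically, and one
does not. The algorithm lets relays compute linear combinations of the data and
needs $n\polylog n$ local steps per node. We also sort $n$ keys of $\BO(\log n)$
bits per node deterministically, in six rounds with unrestricted local
computation and in seven rounds with $n\polylog n$ local steps. Lenzen's
algorithms for the two tasks take $12$ and $37$ rounds.
\end{abstract}

\section{Introduction \& Related Work}\label{sec:intro}

In a fully connected network, distance is no obstacle to communication, and the
cost of a computation is governed by the capacity of the links. The congested
clique isolates this effect. Each of its $n$ nodes can send and receive
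$\Theta(n\log n)$ bits per round, but only $\BO(\log n)$ of them on any one link.
Since the traffic of an algorithm is rarely spread evenly over the links, a basic
question is how long it takes to deliver arbitrary traffic that respects the
capacities of the \emph{nodes}.

Lenzen~\cite{lenzen13} proved that a constant number of rounds suffices even
without randomization. If each node sends and receives at most $n$ messages, his
algorithm takes $16$ rounds, and a refined version takes $12$ rounds and
$\BO(n\log n)$ local steps. From the former he obtained a $37$-round algorithm
for sorting $n^2$ keys. Randomized constant-round algorithms had been found
before by Lenzen and Wattenhofer~\cite{lenzen11} for routing and by Patt-Shamir
and Teplitsky~\cite{patt11} for sorting. According to~\cite{lenzen13}, they need
roughly half as many rounds. Deterministic routing has since become a standard
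subroutine in the model (see e.g.~\cite{censor15,czumaj20}), but we are not aware
of any later improvement of the above round counts.

The natural target for routing is two rounds: in the manner of Valiant and
Brebner~\cite{valiant81}, sources scatter their messages over relays, which pass
them on. This target has been reached under additional assumptions. Dolev,
Lenzen, and Peled~\cite{dolev12} achieve it when all nodes know the source and
destination of every message in advance. Fischer and Parter~\cite{fischer25} use
error-correcting codes and cover-free families to route long messages over two
hops in the presence of faulty links, again with destinations known to everyone.
For unknown destinations, Bader, Helman, and J\'aJ\'a~\cite{bader96} give a
deterministic two-phase scheme that is efficient once each node has
$\Omega(n^2)$ messages, and Dong, Wang, and Yi~\cite{dong26} analyze a scheme of
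this kind in a similar regime. With $n$ messages per node, these analyses bound
the load of a link only by $\BO(n)$ messages.

The difficulty is that a two-round algorithm has no time for coordination. Each
source must choose its relays knowing nothing about the other inputs, so many
messages for one destination may meet at one relay. We tolerate such collisions
and leave it to the destination to undo them.

\subsection*{Contribution}

All our algorithms are deterministic. We prove the following.
\begin{description}
\item[Routing:] If each node is source and destination of at most $n$ messages of
$\BO(\log n)$ bits, then all messages can be delivered in $2$ rounds, and $1$
round does not suffice (Section~\ref{sec:routing}). Two rounds can be achieved
with $n\polylog n$ local steps per node (Section~\ref{sec:computations}).
\item[Sorting:] If each node holds $n$ keys of $\BO(\log n)$ bits, they can be
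sorted in $6$ rounds with unrestricted local computation
(Section~\ref{sec:sort}), and in $7$ rounds with $n\polylog n$ local steps per
node (Section~\ref{sec:computations}).
\item[Bandwidth:] For messages of $b\in\omega(\log n)$ bits and unrestricted
local computation, the least number of bits per link and round that permits
routing in $2$ rounds is $(1+o(1))b$ (Section~\ref{sec:size}).
\end{description}

For routing, a source encodes everything it has for one destination as a single
Reed--Solomon codeword, whose symbols go to relays prescribed by a fixed table.
It makes the codeword vanish wherever its own links would be overloaded. A relay
sends each destination a few linear combinations of the symbols meant for it. The
destination decodes one source at a time and subtracts that source's
contribution. For sorting, we first shuffle the keys so that most nodes hold a
representative sample. After one more exchange, $\BO(\sqrt n)$ unevenly spaced
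keys per node determine all ranks up to an error of $\BO(n)$, and one call to the
routing algorithm completes the task.

Several ingredients are classical. Computing at relays is network
coding~\cite{ahlswede00}, and successive decoding is the peeling process for
erasure codes~\cite{luby01}. Codewords with prescribed symbols come from coding
for defective memories~\cite{kuznetsov74,heegard83}. Placing redundant data along
an expander to defeat worst-case access patterns goes back to Upfal and
Wigderson~\cite{upfal87}. On the sorting side, we alternate local sorting with
fixed permutations as in Columnsort~\cite{leighton85} and
Revsort~\cite{schnorr86}. We sample sorted lists as in~\cite{lenzen13}, more
densely near their ends as in biased quantile summaries~\cite{cormode05}, and we
rank the samples by enumeration~\cite{nassimi82}.

The savings have a price. Our relays do more than store and forward, the
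constants hidden in the $\BO(\log n)$ bandwidth are much larger than those
in~\cite{lenzen13}, and our bounds on local computation exceed $\BO(n\log n)$ by
polylogarithmic factors. We also do not know whether six rounds are optimal for
sorting, where our lower bound is two.

\section{Model}\label{sec:model}

We use the model of~\cite{lenzen13}. There are $n\ge2$ nodes with the commonly
known identifiers $V=[n]:=\{1,\ldots,n\}$, which we identify with $\Z_n$ when
adding them. In a round, each node performs a finite computation, sends a string
of $B$ bits to each node (including itself), and receives the strings addressed
to it, knowing who sent which. Unless stated otherwise, the \emph{bandwidth} $B$
is in $\BO(\log n)$. Nodes compute their outputs after the last round.

The model does not limit local computation. In particular, if a finite table
with some checkable property exists, all nodes can find the same one by
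exhaustive search, without communicating. We use this in
Sections~\ref{sec:routing}, \ref{sec:sort}, and~\ref{sec:size}. In
Section~\ref{sec:computations} we count all computational steps, a step being a
basic operation on $\BO(\log n)$-bit words. We write $\log$ for the binary
logarithm.

\section{Routing}\label{sec:routing}

We study the following problem from~\cite{lenzen11,lenzen13}.

\begin{problem}[Information Distribution Task]\label{prob:idt}
For all $i,j\in V$, node $i$ is given a sequence of $k_{ij}\ge0$ messages of $b$
bits each, which node $j$ has to learn. We have $\sum_jk_{ij}\le n$ for each $i$
and $\sum_ik_{ij}\le n$ for each $j$. Initially, the number $k_{ij}$ is known
only to $i$. Unless stated otherwise, $b\in\BO(\log n)$.
\end{problem}

\subsection{Basic Coding Primitives}

For a positive integer $K$, a \emph{label} is a pair $(z,\tau)\in\Z_n\times[K]$.
The $\tau^{th}$ symbol traveling from $i$ to $j$ will have the label
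$(i+j,\tau)$. Thus the symbols leaving one source have distinct labels, and so do
the symbols bound for one destination.

A \emph{layout} with parameters $(K,\sigma,\Delta)$ places each label $x$ in a
\emph{slot} $h(x)$ and gives it a \emph{tag} $\nu(x)\in[\Delta]$, such that
labels in the same slot have different tags. Each slot is \emph{hosted} by a
node, and no node hosts more than $\sigma$ slots. The layout does not depend on
the input and is known to all nodes.

A \emph{profile} is a vector $\ell\in\{0,\ldots,K\}^{\Z_n}$. Its set of labels is
$X(\ell):=\{(z,\tau):1\le\tau\le\ell_z\}$, and $|\ell|:=\sum_z\ell_z$. A
\emph{subprofile} is obtained by setting any number of entries to zero. Given a
capacity $c$, a label of $X(\ell)$ is \emph{crowded in $\ell$} if its slot
contains more than $c$ labels of $X(\ell)$. We call $\ell$
\emph{$(c,\eps)$-sparse} if in every subprofile $\ell'$, including $\ell$ itself,
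at most $\eps|\ell'|$ labels are crowded.

\begin{lemma}\label{lemma:peel}
The support of a $(c,\eps)$-sparse profile $\ell$ has an ordering
$z_1,\ldots,z_m$ with the following properties. Let $\ell^{(s)}$ be the
subprofile supported on $z_s,\ldots,z_m$, and call a label $(z_s,\tau)\in
X(\ell)$ \emph{exceptional} if it is crowded in $\ell^{(s)}$.
\begin{enumerate}
\item[(i)] For each $z$, at most $\lfloor\eps\ell_z\rfloor$ labels $(z,\tau)$ are
exceptional.
\item[(ii)] Each slot contains at most $c$ non-exceptional labels of $X(\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Once $z_1,\ldots,z_{s-1}$ are chosen, $\ell^{(s)}$ is determined. At most an
$\eps$-fraction of its labels is crowded, so by averaging some $z$ in its support
has at most $\eps\ell_z$ crowded labels. Any such $z$ can serve as $z_s$, which
gives~(i). For~(ii), fix a slot and take the least $s$ for which it contains a
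non-exceptional label $(z_s,\tau)$. All non-exceptional labels in the slot belong
to $X(\ell^{(s)})$. There are at most $c$ of them because $(z_s,\tau)$ is not
crowded in $\ell^{(s)}$.
\end{proof}

A source will not send its exceptional symbols, and a destination will not be
able to read its own. The next lemma handles both losses. Let $\F$ be the field
with $2^w$ elements, and let $\xi_1,\xi_2,\ldots$ enumerate its nonzero elements.

\begin{lemma}\label{lemma:code}
Let $0\le2\eta\le l<2^w$ be integers. For every data vector in $\F^{l-2\eta}$ and
every $E\subseteq[l]$ with $|E|\le\eta$, there is a polynomial $P$ of degree less
than $l-\eta$ that has the data as its $l-2\eta$ lowest coefficients and
satisfies $P(\xi_\tau)=0$ for all $\tau\in E$.
\end{lemma}
\begin{proof}
Let $Q$ be the polynomial whose coefficient vector is the data. Interpolate $R$
of degree less than $|E|$ with $R(\xi_\tau)=-Q(\xi_\tau)/\xi_\tau^{l-2\eta}$ for
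$\tau\in E$, and put $P(\xi):=Q(\xi)+\xi^{l-2\eta}R(\xi)$.
\end{proof}

Note that any $l-\eta$ values of $P$ determine $P$, and hence the data, without
knowledge of $E$.

Now suppose that each node $i$ has chosen a length $\ell_{ij}\le K$ for each node
$j$. The \emph{outgoing profile} of $i$ is $z\mapsto\ell_{i,z-i}$, and the
\emph{incoming profile} of $j$ is $z\mapsto\ell_{z-j,j}$.

\begin{algorithm}[ht]
\caption{Coded delivery for sparse profiles.}\label{algo:route}
Each node $i$ applies Lemma~\ref{lemma:peel} to its outgoing profile. For each
$j$, it encodes its data for $j$ as a polynomial $P_{ij}$ by
Lemma~\ref{lemma:code}, where $l=\ell_{ij}$, $\eta=\lfloor\eps\ell_{ij}\rfloor$,
and $E$ is the set of $\tau$ for which $(i+j,\tau)$ is exceptional.\\
\emph{First round.} Node $i$ sends $\ell_{ij}$ to each node $j$. For each
non-exceptional label $x=(i+j,\tau)$ of its outgoing profile, it sends $\nu(x)$
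and $P_{ij}(\xi_\tau)$ to the host of $h(x)$.\\
\emph{Second round.} For each slot $r$ and node $j$, the host of $r$ sends to $j$
the $c$ sums $y_{r,j,p}:=\sum\xi_{\nu(x)}^{\,p}P_{ij}(\xi_\tau)$, $0\le p<c$,
taken over all $i$ and $\tau$ such that it received from $i$ a value with label
$x=(i+j,\tau)$ in slot $r$.\\
Each node $j$ applies Lemma~\ref{lemma:peel} to its incoming profile and recovers
the polynomials $P_{ij}$ in the resulting order.
\end{algorithm}

\begin{lemma}\label{lemma:two}
Let $\eps<1/2$ and $2^w>\max\{K,\Delta\}$. If all outgoing and incoming profiles
are $(c,\eps)$-sparse, then Algorithm~\ref{algo:route} delivers
$\ell_{ij}-2\lfloor\eps\ell_{ij}\rfloor\ge(1-2\eps)\ell_{ij}$ arbitrary $w$-bit
words from each $i$ to each $j$. It takes two rounds with bandwidth
\begin{equation}\label{eq:bandwidth}
\sigma c\,\bigl(w+\lceil\log(\Delta+1)\rceil\bigr)+\lceil\log(K+1)\rceil.
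\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:peel}(ii), a source sends at most $c$ values per slot. We
reserve $c$ entries for each slot of the receiver and indicate unused entries by
the tag $0$. This gives~\eqref{eq:bandwidth} for the first round, and the second
needs only $\sigma cw$ bits. From slot and tag, a host infers the label
$(z,\tau)$ of a value received from $i$, and thus its destination $j=z-i$. So it
can form the sums.

Fix a destination $j$. It learns its incoming profile $\ell$ in the first round.
For $x=(z,\tau)\in X(\ell)$, write $u_x:=P_{z-j,j}(\xi_\tau)$. Every value that a
source withheld is zero, so
\[
y_{r,j,p}=\sum_{x\in X(\ell):\,h(x)=r}\xi_{\nu(x)}^{\,p}\,u_x .
\]
Node $j$ knows the index set and the coefficients of this sum.

Let $z_1,\ldots,z_m$ be the ordering of Lemma~\ref{lemma:peel} for $\ell$, and
suppose that $j$ has recovered the polynomials belonging to $z_1,\ldots,z_{s-1}$.
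Subtracting their contributions leaves the same sums over $X(\ell^{(s)})$. If
$x=(z_s,\tau)$ is not exceptional for this ordering, the $c$ sums of slot $h(x)$
now involve at most $c$ unknowns. Their tags are distinct, so the system is a
Vandermonde system of full column rank and yields $u_x$. By
Lemma~\ref{lemma:peel}(i), node $j$ obtains at least
$\ell_{z_s}-\lfloor\eps\ell_{z_s}\rfloor$ values of $P_{z_s-j,j}$, which exceeds
its degree. Hence it recovers this polynomial, and by induction all of them.
\end{proof}

\subsection{Solving the Information Distribution Task}

We need a layout for which all relevant profiles are sparse. A random one will
do, because there are few profiles. Although there are at least $n^2$ labels, a
node can divide $n$ messages among the destinations in fewer than $4^n$ ways.

\begin{lemma}\label{lemma:layout}
Let $0<\eps\le1/4$, $L:=\lceil60/\eps^3\rceil$, and $c:=\lceil(1+\eps)L\rceil$.
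There is a layout with parameters $(K,\sigma,\Delta)=(nL,1,n^2L)$ for which every
profile $\ell$ with entries divisible by $L$ and $|\ell|\le nL$ is
$(c,\eps)$-sparse.
\end{lemma}
\begin{proof}
Each node hosts one slot, and all $n^2L$ labels get different tags. Place the
labels in slots independently and uniformly at random. The family of profiles in
question is closed under taking subprofiles. It therefore suffices to show that,
with positive probability, no member $\ell$ has more than $\eps|\ell|$ crowded
labels.

Suppose that $\ell$ violates this, where $|\ell|=mL$ and $1\le m\le n$. Let $W$
be the set of slots with more than $c$ labels of $X(\ell)$. Then $1\le|W|\le m$,
and the number $Y$ of labels of $X(\ell)$ in $W$ is at least
\[
y:=\max\{\eps mL,\ (1+\eps)L|W|\}.
\]
We bound the probability of $Y\ge y$ for fixed $\ell$ and $W$. The variable $Y$
is binomial with mean $\mu=mL|W|/n$. Put $s:=\ln(y/\mu)$, so that
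$s\ge\ln(n/m)+\ln(1+\eps)$. In particular, $s\ge\eps/2$ and $1+s\ge\ln(en/m)$.
The Chernoff bound gives
\[
\Pr[Y\ge y]\le e^{-\mu}(e\mu/y)^y=\exp\bigl(-y(e^{-s}-1+s)\bigr).
\]
For $s\ge0$ we have $e^{-s}\ge(2-s)/(2+s)$, and $s^2/((1+s)(2+s))$ is increasing.
Hence
\[
e^{-s}-1+s\ge\frac{s^2}{2+s}\ge\frac{\eps^2}{15}(1+s)
\ge\frac{\eps^2}{15}\ln\frac{en}{m}.
\]
As $y\ge60m/\eps^2$, the probability is at most $(en/m)^{-4m}$.

For given $m$, there are at most $\binom{n+m-1}{m}\le(2en/m)^m\le(en/m)^{2m}$
choices of $\ell$, and at most $\sum_{t\le m}\binom nt\le(en/m)^m$ choices of
$W$. The total probability of a violation is thus at most
$\sum_{m=1}^n(en/m)^{-m}\le\sum_{m\ge1}e^{-m}<1$.
\end{proof}

\begin{theorem}\label{theorem:idt}
For all $b\ge1$ and $0<\eps\le1/4$, Problem~\ref{prob:idt} can be solved
deterministically in $2$ rounds with bandwidth
\[
(1+7\eps)\,b+\BO\bigl(\eps^{-3}\log(n/\eps)\bigr),
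\]
whereas solving it deterministically in $1$ round requires bandwidth $nb$. In
particular, for messages and bandwidth of $\BO(\log n)$ bits, its deterministic
round complexity is exactly $2$.
\end{theorem}
\begin{proof}
Use the layout of Lemma~\ref{lemma:layout} with $\ell_{ij}:=Lk_{ij}$. All
outgoing and incoming profiles are then $(c,\eps)$-sparse. With
\[
w:=\max\left\{\left\lceil\frac{b}{(1-2\eps)L}\right\rceil,\
\lceil\log(n^2L+1)\rceil\right\},
\]
Lemma~\ref{lemma:two} carries at least $(1-2\eps)Lk_{ij}w\ge k_{ij}b$ bits from
$i$ to $j$. Node $j$ learns $k_{ij}$ from $\ell_{ij}$ and can discard any
padding. Since $c/L\le1+3\eps/2$, the bandwidth~\eqref{eq:bandwidth} is at most
\[
\frac{1+3\eps/2}{1-2\eps}\,b+\BO(L\log(nL))
\le(1+7\eps)b+\BO\bigl(\eps^{-3}\log(n/\eps)\bigr).
\]

For the lower bound, let each node $i$ have $n$ messages for node $i+1$, and fix
all messages except those of node $1$. After one round, the output of node $2$ is
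a function of the $B$ bits it received from node $1$. It must take $2^{nb}$
different values.
\end{proof}

The following form is convenient for applications.

\begin{corollary}\label{coro:strings}
Suppose that each node has a bit string for each node, and that each node sends
and receives $\BO(n\log n)$ bits in total. Then all strings can be delivered in
$2$ rounds.
\end{corollary}
\begin{proof}
Fix $b\in\BO(\log n)$ such that all totals are at most $nb$. Cut each string into
$b$-bit messages and a remainder of fewer than $b$ bits. Send the remainder and
its length directly, and apply Theorem~\ref{theorem:idt} to the messages.
\end{proof}

\section{Sorting}\label{sec:sort}

\begin{problem}[Sorting]\label{prob:sort}
Every node holds $n$ keys of $\BO(\log n)$ bits. Node $j$ has to learn the keys of
ranks $(j-1)n+1,\ldots,jn$. Ties are broken by appending to each key its node and
its position in the input, so all keys are distinct.
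\end{problem}

One round is not enough. If node $1$ holds an arbitrary set of $n$ out of $n^2$
values that exceed all other keys, then $\log\binom{n^2}{n}\ge n\log n$ bits have
to cross its link to node $n$.

\subsection{Mixing the Keys}

For later use, we work with $N$ \emph{lists} of $N$ keys each, where $n\le
N\le4n$ and each node holds at most four lists. Initially, list $i\le n$ contains
the input of node $i$, and all free places are filled with distinct dummy keys
larger than every input key. For the six-round algorithm, $N=n$ suffices.

A \emph{deal} is given by permutations $\pi_1,\ldots,\pi_N$ of $[N]$. Each list
$i$ is sorted, and its $p^{th}$ key is moved to the new list $\pi_i(p)$. Every
new list gets one key from every old list, so a deal takes one round.

For $\rho\in\{0,\ldots,N^2\}$, let $a_v(\rho)$ be the number of keys of rank at
most $\rho$ in list $v$. The average of these numbers is $\rho/N$. We call the
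lists \emph{$C$-mixed} if for all such $\rho$ and all $\delta>0$,
\[
\bigl|\{v:|a_v(\rho)-\rho/N|\ge\delta\}\bigr|\le CN^2/\delta^2 .
\]

\begin{lemma}\label{lemma:mix}
There is a deal that turns arbitrary lists into $16$-mixed lists.
\end{lemma}
\begin{proof}
Draw independent uniform numbers $U_{iv}\in[0,1]$ for $i,v\in[N]$, and let
$\pi_i(p)$ be the index $v$ with the $p^{th}$ smallest $U_{iv}$. For nonempty
$W\subseteq[N]$, put
\[
Z_i(W):=\sup_{0\le\theta\le1}
\Bigl|\,|\{v\in W:U_{iv}\le\theta\}|-\theta|W|\,\Bigr|.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality, with Massart's
constant~\cite{massart90}, states that
$\Pr[Z_i(W)>\lambda]\le2\exp(-2\lambda^2/|W|)$ for all $\lambda>0$. Therefore
\[
\mathbb{E}\bigl[\exp(Z_i(W)^2/|W|)\bigr]
\le1+\int_0^\infty e^u\cdot2e^{-2u}\,du=3 .
\]
By independence over $i$ and Markov's inequality, $\sum_iZ_i(W)^2\ge2N|W|$ has
probability at most $(3/e^2)^N$. As $6<e^2$, there is an outcome with distinct
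$U_{iv}$ in which this happens for none of the fewer than $2^N$ sets $W$. Fix it.
By Cauchy--Schwarz, $\sum_iZ_i(W)\le N\sqrt{2|W|}$ for all $W$.

Now take any lists and any $\rho$, and let old list $i$ contain $p_i$ keys of
rank at most $\rho$. These keys go to the new lists $\{v:U_{iv}\le\theta_i\}$ for
some $\theta_i$, and $|p_i-\theta_iN|\le Z_i([N])$. Since $\sum_ip_i=\rho$, the
new lists satisfy
\[
\Bigl|\sum_{v\in W}\bigl(a_v(\rho)-\rho/N\bigr)\Bigr|
\le\sum_i\Bigl(Z_i(W)+\frac{|W|}{N}Z_i([N])\Bigr)\le2N\sqrt{2|W|}.
\]
For $W=\{v:a_v(\rho)-\rho/N\ge\delta\}$ this gives $|W|\le8N^2/\delta^2$. The
same bound holds for deviations in the other direction.
\end{proof}

The conclusion depends on the keys only through the vectors $(p_1,\ldots,p_N)$,
so a suitable deal can be found by finite search.

\subsection{Sorting Mixed Lists}

The \emph{transposition} is the deal in which all $\pi_i$ are the identity. If
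it is applied to mixed lists, then a given threshold cuts most of the new lists
close to one of their ends. We therefore sample densely near the ends. Let
$q:=\lceil\sqrt N\rceil$ and $u_r:=(N/2)(r/q)^3$ for $r=0,\ldots,q$. The
\emph{marks} are the distinct integers among $\lfloor u_r\rfloor$ and $\lfloor
N-u_r\rfloor$. We list them as $0=s_0<s_1<\cdots<s_m=N$, where $m\le2q$. For an
integer $f$ with $s_a\le f<s_{a+1}$, put $\gap(f):=s_{a+1}-s_a$, and put
$\gap(N):=0$.

\begin{lemma}\label{lemma:gap}
For $0\le f\le N$ and $y:=\min\{f,N-f\}$, we have
$\gap(f)\le7+5N^{-1/6}y^{2/3}$.
\end{lemma}
\begin{proof}
Let $f<N$. Among the points $u_r$ and $N-u_r$, choose consecutive ones with
$u<f+1\le u'$. Then $\lfloor u\rfloor\le f<\lfloor u'\rfloor$, so $\gap(f)\le
u'-u+1$. For some $r<q$ we have $u'-u=u_{r+1}-u_r$ and $u_r=\min\{u,N-u'\}\le
y+1$. The latter means that $r\le q(2(y+1)/N)^{1/3}$. Hence
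\[
u'-u=\frac{N(3r^2+3r+1)}{2q^3}\le\frac{3Nr^2}{q^3}+1
\le5N^{-1/6}(y+1)^{2/3}+1\le5N^{-1/6}y^{2/3}+6.\qedhere
\]
\end{proof}

For any integer $\rho$, let $f_t(\rho)$ be the number of keys of rank at most
$\rho$ in list $t$ after the transposition, and let $g_t(\rho):=\gap(f_t(\rho))$.

\begin{lemma}\label{lemma:sums}
There is an integer $\kappa$, depending only on $C$, such that after transposing
$C$-mixed lists the following holds for all integers $\rho$ and all $t\in[N]$:
\[
\sum_{t'=1}^Ng_{t'}(\rho)\le\kappa n
\qquad\text{and}\qquad
\sum_{j=1}^ng_t(\rho+jn)\le\kappa n .
\]
\end{lemma}
\begin{proof}
Let $0\le\rho\le N^2$ and $\delta:=|t-\rho/N|$. New list $t$ consists of the
$t^{th}$ keys of the old lists, so $f_t(\rho)=|\{v:a_v(\rho)\ge t\}|$, where
$a_v$ refers to the old lists. These are $C$-mixed. Thus $f_t(\rho)\le
CN^2/\delta^2$ if $t>\rho/N$, and $N-f_t(\rho)\le CN^2/\delta^2$ if $t<\rho/N$.
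Lemma~\ref{lemma:gap} yields
\[
g_t(\rho)\le7+5\min\bigl\{N^{1/2},\ C^{2/3}N^{7/6}\delta^{-4/3}\bigr\},
\]
where the second term of the minimum is infinite for $\delta=0$. This bound also
holds for all other integers $\rho$, since then $f_t(\rho)\in\{0,N\}$.

Each of the two sums has at most $N$ terms. The signed differences that define
$\delta$ for these terms form an arithmetic progression with step of absolute
value $1$ or $n/N\ge1/4$. So for each integer $d\ge0$, at most $8$ terms have
$\delta\in[d,d+1)$. Both sums are therefore in
\[
\BO\Bigl(N+\sqrt N\cdot\sqrt N+N^{7/6}\sum_{d>\sqrt N}d^{-4/3}\Bigr)
=\BO(N)=\BO(n).\qedhere
\]
\end{proof}

Algorithm~\ref{algo:sort} uses these bounds twice: to estimate ranks, and to
limit the traffic in its routing step. We assign the $m^2\in\BO(n)$ pairs
$(a,a')\in[m]^2$ to the nodes in a fixed way, $\BO(1)$ pairs per node.

\begin{algorithm}[ht]
\caption{Sorting $C$-mixed lists.}\label{algo:sort}
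Transpose the lists and sort each of them. For $a\in[m]$, let $x_{t,a}$ be the
key at position $s_a$ of list $t$.\nllabel{line:transpose}\\
For each pair $(a,a')$, the holder of list $t$ sends $x_{t,a}$ and $x_{t,a'}$ to
the node assigned to this pair.\nllabel{line:out}\\
That node returns $c_{t,a,a'}:=|\{t':x_{t',a'}\le x_{t,a}\}|$ to the holder of
list $t$, which computes
$\est(x_{t,a}):=\sum_{a'}(s_{a'}-s_{a'-1})\,c_{t,a,a'}$.\nllabel{line:back}\\
For each $j\in V$, let $\mathit{lo}_{tj}$ be the largest $s_a$ with
$\est(x_{t,a})\le(j-1-\kappa)n$, or $0$ if there is none. Let $\mathit{hi}_{tj}$
be the smallest $s_a$ with $\est(x_{t,a})\ge jn$, or $N$ if there is none.\\
The number $\mathit{lo}_{tj}$ and the keys at positions
$\mathit{lo}_{tj}+1,\ldots,\mathit{hi}_{tj}$ of list $t$ are routed to
node~$j$.\nllabel{line:route}\\
Node $j$ sorts the keys it received, skips the first
$(j-1)n-\sum_t\mathit{lo}_{tj}$, and outputs the next $n$.
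\end{algorithm}

\begin{lemma}\label{lemma:finish}
For constant $C$, Algorithm~\ref{algo:sort} solves Problem~\ref{prob:sort} in $5$
rounds when started on $C$-mixed lists.
\end{lemma}
\begin{proof}
Let $x$ be a sampled key of rank $\rho$. List $t'$ contributes to $\est(x)$ the
sum of $s_{a'}-s_{a'-1}$ over all $a'$ with $s_{a'}\le f_{t'}(\rho)$. This sum is
the largest mark not exceeding $f_{t'}(\rho)$, which is at least
$f_{t'}(\rho)-g_{t'}(\rho)$. As $\sum_{t'}f_{t'}(\rho)=\rho$,
Lemma~\ref{lemma:sums} gives
\begin{equation}\label{eq:est}
\rank(x)-\kappa n\le\est(x)\le\rank(x).
\end{equation}
Consequently, the keys of list $t$ up to position $\mathit{lo}_{tj}$ have rank at
most $(j-1)n$, and those after position $\mathit{hi}_{tj}$ have rank greater than
$jn$. So node $j$ receives all keys it has to output. Of the $(j-1)n$ smaller
keys, it receives all but exactly $\sum_t\mathit{lo}_{tj}$. Its output is
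therefore correct.

Steps~\ref{line:transpose}, \ref{line:out}, and~\ref{line:back} take one round
each. To bound the traffic in Step~\ref{line:route}, put
$\rho_j^-:=(j-1-\kappa)n$ and $\rho_j^+:=(j+\kappa)n$. By~\eqref{eq:est}, every
sampled key of rank at most $\rho_j^-$ meets the condition defining
$\mathit{lo}_{tj}$, and every sampled key of rank greater than $\rho_j^+$ meets
the condition defining $\mathit{hi}_{tj}$. Hence
\[
\mathit{hi}_{tj}-\mathit{lo}_{tj}
\le f_t(\rho_j^+)-f_t(\rho_j^-)+g_t(\rho_j^+)+g_t(\rho_j^-).
\]
By Lemma~\ref{lemma:sums}, the sum over $t$ for fixed $j$ is at most
$(2\kappa+1)n+2\kappa n$. Each rank lies in at most $2\kappa+1$ of the intervals
$(\rho_j^-,\rho_j^+]$. So, by the same lemma, the sum over $j$ for fixed $t$ is
at most $(2\kappa+1)N+2\kappa n$. Every node thus sends and receives $\BO(n\log
n)$ bits, and Step~\ref{line:route} takes two rounds by
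Corollary~\ref{coro:strings}.
\end{proof}

\begin{theorem}\label{theorem:sort}
With unrestricted local computation, Problem~\ref{prob:sort} can be solved
deterministically in $6$ rounds.
\end{theorem}
\begin{proof}
Take $N=n$, perform the deal of Lemma~\ref{lemma:mix}, and apply
Lemma~\ref{lemma:finish}.
\end{proof}

\section{Local Computations}\label{sec:computations}

The tables of Lemmas~\ref{lemma:layout} and~\ref{lemma:mix} were obtained
probabilistically. We now replace them by explicit constructions. For routing, we
use the lossless expanders of Capalbo, Reingold, Vadhan, and Wigderson. The
following is their explicit lossless conductor, stated as a graph and with error
$1/8$.

\begin{theorem}[{\cite[Section~7]{capalbo02}}]\label{theorem:crvw}
There is an integer constant $c_0\ge1$ with the following property. For all
powers of two $M$ and $T\ge2$, there are a power of two
\[
D\le\varphi(T):=2^{\lceil c_0(\log\log(2T))^3\rceil}
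\]
and a map $\Gamma:[MT]\times[D]\to[M]$, computable in time $\polylog(MT)$, such
that $|\Gamma(Y\times[D])|\ge\frac78D|Y|$ for all $Y\subseteq[MT]$ with $D|Y|\le
M/c_0$.
\end{theorem}

\begin{lemma}\label{lemma:explicit}
Let $T\ge2$ be a power of two and $\lambda\ge1$ an integer, both polynomially
bounded in $n$, and let $K:=\lambda T$. There are a power of two $D\le\varphi(T)$
and a placement of the labels in $\BO(\lambda n)$ slots for which every profile
$\ell$ with entries divisible by $D$ and $|\ell|\le\lambda n$ is
$(1,1/4)$-sparse. The slot of a label can be computed in $\polylog n$ steps.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{theorem:crvw} with the least power of two $M\ge c_0\lambda n$.
Since $nK\le MT$, we can regard the pairs $(z,u)\in\Z_n\times[K]$ as elements of
$[MT]$. Place the label $(z,(u-1)D+d)$, where $d\in[D]$, in slot
$\Gamma((z,u),d)$. The labels of a profile as in the statement correspond to a
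set $Y\times[D]$ with $D|Y|=|\ell|\le M/c_0$, so they occupy at least
$\frac78|\ell|$ slots. Summing $p\le2(p-1)$ over the slots that contain $p\ge2$
of them shows that at most $2\cdot|\ell|/8$ labels are crowded. The same argument
applies to every subprofile.
\end{proof}

The degree $D$ is not constant, which is harmless for pairs that exchange at
least $D$ messages. For pairs with very few messages, we cut the messages into
pieces of $o(\log n)$ bits and make the tags correspondingly short.

\begin{theorem}\label{theorem:fast_idt}
For $b\in\BO(\log n)$, Problem~\ref{prob:idt} can be solved deterministically in
$2$ rounds with bandwidth $\BO(\log n)$, where each node uses $n\polylog n$
computational steps and bits of memory.
\end{theorem}
\begin{proof}
Let $T_1$ be the least power of two exceeding $n$, and let $T_{s+1}:=\varphi(T_s)$
for $s=1,2,3$. Then $\log T_2\in\BO((\log\log n)^3)$, and $T_3$ and $T_4$ are in
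$(\log n)^{o(1)}$. We may assume that $n$ is large enough that $T_1>T_2>T_3$,
since for bounded $n$ all messages can be sent directly. Each node $i$ sends
$k_{ij}$ to $j$ in the first round. We divide the pairs $(i,j)$ into three
classes and run one instance of Algorithm~\ref{algo:route} per class, in
parallel, with $c=1$ and $\eps=1/4$. In each instance, $\ell_{ij}=0$ for pairs
outside the class, and the slots are distributed evenly among the nodes.

\emph{Pairs with $T_{s+1}\le k_{ij}<T_s$, for $s\in\{1,2\}$.} Use
Lemma~\ref{lemma:explicit} with $T=T_s$ and $\lambda=3$. Each label serves as its
own tag, so $\Delta=nK$, and $\sigma\in\BO(1)$. Put
$\ell_{ij}:=D\lceil2k_{ij}/D\rceil$. As $D\le T_{s+1}\le k_{ij}$, we have
$2k_{ij}\le\ell_{ij}\le3k_{ij}\le K$. Hence all outgoing and incoming profiles
have at most $3n$ labels and are sparse. With
$w:=\max\{b,\lceil\log(nK+1)\rceil\}$, Lemma~\ref{lemma:two} delivers at least
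$k_{ij}b$ bits for each pair, using bandwidth $\BO(\log n)$.

\emph{Pairs with $k_{ij}<T_3$.} Use Lemma~\ref{lemma:explicit} with $T=T_3$ and
$\lambda=2T_4$. Now $K\in(\log n)^{o(1)}$, so each node can tabulate the slots of
all $nK$ labels. Split each slot, in a fixed way, into as few slots of at most
$T_3$ labels as possible. This adds at most $nK/T_3=\lambda n$ slots and creates
no new crowded labels. Numbering the labels within each slot gives a layout with
$\Delta=T_3$ and $\sigma\in\BO(T_4)$. Put $\ell_{ij}:=\lambda k_{ij}\le K$. This
is divisible by $D$, because $D\le T_4$ and both are powers of two. So all
outgoing and incoming profiles are sparse. With $w:=\max\{\lceil
b/T_4\rceil,\lceil\log(K+1)\rceil\}$, Lemma~\ref{lemma:two} delivers at least
$T_4k_{ij}w\ge k_{ij}b$ bits for each pair. The bandwidth is $\BO(b+T_4\log
K)\subseteq\BO(\log n)$.

It remains to count steps. Every profile has at most $n\polylog n$ labels. To
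compute the ordering of Lemma~\ref{lemma:peel}, maintain the remaining labels in
each slot, the number of crowded labels of each $z$, and a queue of those $z$ for
which this number is at most $\ell_z/4$. A label is removed once and ceases to be
crowded at most once, so this takes near-linear time. The field $\F$ can be
constructed deterministically in time polynomial in $w$~\cite{shoup90}.
Interpolation and evaluation at $l$ points of a polynomial of degree less than
$l$ take $l\polylog n$ steps for our values of $l$~\cite[Chapter~10]{gathen13}.
This covers encoding, decoding, and the subtractions. Finally, a host receives
$\BO(\sigma n)$ values, adds each to one sum, and sends $\BO(\sigma n)$ sums. The
memory bound follows from the time bound.
\end{proof}

For sorting, we replace the deal of Lemma~\ref{lemma:mix} by two applications of
an explicit one. By Bertrand's postulate, there is a prime $q$ with $n\le
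N:=q^2\le4n$. Index the lists by the points of $\F_q^2$. In the \emph{line deal},
list $(\alpha,\beta)$ moves its key at position $dq+x+1$, where $0\le d,x<q$, to
list $(x,\alpha x+\beta+d)$. Its blocks of $q$ consecutive keys are thus spread
over the $q$ parallel lines $\Lambda(\alpha,\beta+d)$, where
$\Lambda(\alpha,\gamma):=\{(x,\alpha x+\gamma):x\in\F_q\}$. For a real vector $a$
indexed by $\F_q^2$ with average $\bar a$, put
\[
\Phi(a):=\sum_v(a_v-\bar a)^2=\min_{\mu\in\mathbb{R}}\sum_v(a_v-\mu)^2 .
\]

\begin{lemma}\label{lemma:line}
Fix $\rho$, and let $a$ and $a'$ be the vectors of the numbers $a_v(\rho)$ before
and after the line deal. Then $\Phi(a')\le32\,\Phi(a)/q+20q^4$.
\end{lemma}
\begin{proof}
The keys of rank at most $\rho$ in list $v=(\alpha,\beta)$ fill $d_v:=\lfloor
a_v/q\rfloor$ complete lines and possibly part of the line
$\Lambda_v:=\Lambda(\alpha,\beta+d_v)$. Write $a'=F+H$, where $F$ counts the keys
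on complete lines and $H$ the others. Then $\Phi(a')\le2\Phi(F)+2\Phi(H)$.

Lines of different slopes meet in one point, and only $q^3$ ordered pairs of
lists have equal slopes. Therefore
\[
\Phi(H)\le\sum_{p\in\F_q^2}H_p^2\le\sum_{v,v'}|\Lambda_v\cap\Lambda_{v'}|
\le q^4+q^3\cdot q=2q^4 .
\]

Next, let $m_\alpha(\gamma)$ be the number of pairs $(\beta,d)$ with $0\le
d<d_{(\alpha,\beta)}$ and $\beta+d\equiv\gamma\pmod q$. Then
$F_{(x,y)}=\sum_\alpha m_\alpha(y-\alpha x)$. For a uniformly random point
$(x,y)$, the values $y-\alpha x$ are uniform and pairwise independent, so the
variances of the summands add up. With $d^*:=\lfloor\bar a/q\rfloor$, we get
\begin{equation}\label{eq:variance}
\Phi(F)\le q\sum_\alpha\sum_\gamma\bigl(m_\alpha(\gamma)-d^*\bigr)^2 .
\end{equation}

Fix $\alpha$ and put $\delta_\beta:=|d_{(\alpha,\beta)}-d^*|$. Let $I_\beta$ be
the set of the $\delta_\beta$ residues $\beta+d$ with
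$\min\{d^*,d_{(\alpha,\beta)}\}\le d<\max\{d^*,d_{(\alpha,\beta)}\}$. If all
$d_{(\alpha,\beta)}$ were equal to $d^*$, then $m_\alpha(\gamma)$ would equal
$d^*$ for all $\gamma$. Hence $|m_\alpha(\gamma)-d^*|$ is at most the number of
sets $I_\beta$ containing $\gamma$. If $\delta_{\beta'}\le\delta_\beta$ and
$I_{\beta'}$ meets $I_\beta$, then $\beta'-\beta$ is congruent to an integer of
absolute value less than $2\delta_\beta$. For given $\beta$, this leaves at most
$4\delta_\beta$ choices of $\beta'$. It follows that
\[
\sum_\gamma\bigl(m_\alpha(\gamma)-d^*\bigr)^2
\le\sum_{\beta,\beta'}|I_\beta\cap I_{\beta'}|
\le2\sum_\beta4\delta_\beta\cdot\delta_\beta .
\]
Since $|d_v-d^*|\le|a_v-\bar a|/q+1$, Inequality~\eqref{eq:variance} gives
$\Phi(F)\le8q(2\Phi(a)/q^2+2q^2)$. Altogether,
$\Phi(a')\le32\Phi(a)/q+32q^3+4q^4$, and the claim follows from $q\ge2$.
\end{proof}

\begin{theorem}\label{theorem:fast_sort}
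Problem~\ref{prob:sort} can be solved deterministically in $7$ rounds, where each
node uses $n\polylog n$ computational steps and bits of memory.
\end{theorem}
\begin{proof}
Initially, $\Phi(a)\le N^3=q^6$ for every $\rho$. By Lemma~\ref{lemma:line}, one
line deal reduces this to $\BO(q^5)$, and a second one to $\BO(q^4)=\BO(N^2)$. At
most $\Phi(a)/\delta^2$ entries of $a$ deviate from the average by $\delta$ or
more, so the lists are then $C$-mixed for an absolute constant $C$.
Lemma~\ref{lemma:finish} completes the task in five more rounds, where we use
Theorem~\ref{theorem:fast_idt} to implement Corollary~\ref{coro:strings}. Apart
from routing, each node sorts $\BO(1)$ sequences of length $\BO(n)$ and performs
$\BO(n)$ binary searches and arithmetic operations.
\end{proof}

\section{Varying Message Size}\label{sec:size}

For messages of $\Theta(\log n)$ bits, the bandwidth in
Theorem~\ref{theorem:idt} is a large multiple of the message size. This overhead
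stems from the additive term, and it becomes negligible for longer messages.

\begin{corollary}\label{coro:size}
Let $b\in\omega(\log n)$. With unrestricted local computation, the least
bandwidth for which Problem~\ref{prob:idt} can be solved deterministically in $2$
rounds lies between $b$ and $b+\BO(b^{4/5}\log^{1/5}n)=(1+o(1))b$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{theorem:idt} with $\eps:=((\log
n)/b)^{1/5}$, which is at most $1/4$ for large $n$. Then
$\eps^{-3}\log(n/\eps)\le2\eps^{-4}\log n=2\eps b$.

For the lower bound, let again each node $i$ have $n$ messages for node $i+1$,
and fix all messages except those of node $1$. The output of node $2$ is
determined by the $n-1$ strings that node $1$ sends to other nodes in the first
round, together with the string it sends to node $2$ in the second. Hence $nB\ge
nb$.
\end{proof}

\end{document}
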